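# The price of an unknown design in online linear regression on ℓ¹-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear regression on an ℓ¹-ball of $\mathbb R^d$ under the square loss. On every design, we compare the regret of a forecaster with the minimax regret of forecasters who are told that design in advance. We show that the best possible competitive ratio is of the order of $(\ln d)^{2/3}$. We then give a deterministic polynomial-time forecaster whose ratio is of the order of $\ln d/\ln\ln d$. Under a hardness hypothesis on sparse principal component analysis, no polynomial-time forecaster has a ratio of smaller order, although the comparison problem is convex. Both upper bounds come from a single online preconditioner.

## 1. Introduction

Gerchinovitz and Yu [1] determined, up to logarithmic factors, the minimax regret of online linear regression on ℓ¹-balls. They found that individual sequences are essentially no harder than stochastic data, and that efficient adaptive forecasters are nearly optimal. Both conclusions concern the worst design of a given size. On a particular design, correlations between the features can bring the optimal regret down from $\sqrt T$ to $\ln T$. We therefore ask their questions design by design. How much is lost by discovering the inputs online? How much more is lost by being efficient?

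### 1.1. Setting

At each round $t$, the forecaster sees $\mathbf x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees $y_t\in[-Y,Y]$. It competes with the linear predictors in the ℓ¹-ball of radius $U$. It knows $U$ and $Y$ but not the horizon $T$. We rescale so that $U=Y=1$ and write $B_1$ for the unit ℓ¹-ball. Until Section 4 we assume $\|\mathbf x_t\|_\infty\le1$, as in convex aggregation.

The *design* is the matrix $\mathbf X\in[-1,1]^{T\times d}$ with rows $\mathbf x_t$. Its columns are denoted by $\mathbf X_j$. With $\|\cdot\|$ the Euclidean norm, the regret of a forecaster $F$ and the minimax regret of the design are
$$
\mathrm{Reg}_F(\mathbf X,\mathbf y)=\|\mathbf y-\hat{\mathbf y}\|^2-\min_{\mathbf u\in B_1}\|\mathbf y-\mathbf X\mathbf u\|^2,
\qquad
\mathcal R(\mathbf X)=\inf_F\sup_{\mathbf y\in[-1,1]^T}\mathrm{Reg}_F(\mathbf X,\mathbf y).
$$
The forecaster in the infimum may be tailored to $\mathbf X$.

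Set $L=\ln(2d)$. We call $F$ *$\rho$-competitive* if, for all $T$, $\mathbf X$ and $\mathbf y$,
$$
\mathrm{Reg}_F(\mathbf X,\mathbf y)\le\rho\,\bigl(\mathcal R(\mathbf X)+L\bigr).
$$
For a randomized forecaster, the left-hand side is an expectation. Throughout, $d\ge16$, and $C$ denotes an absolute constant that may change from line to line. Running times count operations on real numbers.

### 1.2. Contributions and related works

Our first contribution (Section 2) is the optimal competitive ratio, which is $\Theta((\ln d)^{2/3})$. This result is unconditional.

Our second contribution (Section 3) is the optimal ratio in polynomial time. We construct an $O(\ln d/\ln\ln d)$-competitive forecaster. We show that this order cannot be improved if sparse PCA with a negative spike is subexponentially hard, in the sense of Hypothesis 1.

Two earlier works are closest to ours. Foster, Rakhlin and Sridharan [2] posed the question of optimality on every input sequence for Lipschitz losses. On ℓ¹-balls they match the empirical Rademacher complexity up to logarithmic factors. That benchmark ignores the curvature of the square loss: it is of order $\sqrt T$ for a single constant feature.

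Zhang [3] studied batch estimation on ℓ¹-balls with an arbitrary known design. He comes within a factor $O(\sqrt{\ln d})$ of the minimax risk, and within $O(\ln d)$ in polynomial time. We borrow his idea of removing a few directions so that all columns become short. Our main task is to do this before the columns are known.

Fast online rates in terms of the entropy of a class fixed in advance appear in [4, 5]. Known designs are studied in [6, 7] and, for the logarithmic loss, in [8]. We know of no published bound on the ratio defined above.

Sparse PCA with a negative spike was linked to sparse regression in [9, 10]. A conditional computational gap for a different online problem, tracking, is proved in [11]. Other borrowed tools are credited where they are used.

Section 4 treats larger balls. The lower bounds are proved in Appendix A, and three standard lemmas are collected in Appendix B.

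## 2. Optimal competitive ratio

### 2.1. Upper bound

**Theorem 1 (Upper bound).** *There is a deterministic forecaster such that, for all $T$, $\mathbf X$ and $\mathbf y$,*
$$
\mathrm{Reg}(\mathbf X,\mathbf y)\le C(\ln d)^{2/3}\bigl(\mathcal R(\mathbf X)+1\bigr).
$$

The proof goes through an intrinsic quantity of the design. For $\mathbf w\in\mathbb R_+^d$ and $\lambda>0$, set
$$
\mathbf A_{\mathbf w}=I+\sum_{j=1}^dw_j\mathbf X_j\mathbf X_j^\top,
\qquad
\Gamma(\lambda)=\sup_{\mathbf w\in\mathbb R_+^d}\bigl\{\ln\det\mathbf A_{\mathbf w}-\lambda^2\|\mathbf w\|_1\bigr\}.
$$
This is a penalized version of the information gain of [12], applied to the columns. It is finite, nonnegative and nonincreasing in $\lambda$, and deleting rows of $\mathbf X$ cannot increase it. The next result is proved in Appendix A.1.

**Proposition 1.** *Let $k\ge4\mathcal R(\mathbf X)$ be a positive integer.*

*(a) We have $\Gamma(12k)\le3k$.*

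*(b) If an integer $s\ge2$ divides $k$, then $\Gamma(17k/\sqrt s)\le2^{s+1}k$.*

It remains to bound the online regret in terms of $\Gamma$.

**Filters.** We pass the data through a cascade of linear filters, which is initially empty. A filter $(j,a)$, with $1\le j\le d$ and $a>0$, is *opened* at some round $\tau$ by appending it to the end of the cascade. It leaves the rounds before $\tau$ unchanged.

For $t\ge\tau$, let $z_t$ be the $j$-th input coordinate that this filter receives, and put $\sigma_t=1/a+\sum_{r=\tau}^tz_r^2$. The filter applies the following map $v\mapsto v'$ to each of the $d$ input coordinates and to the observations:
$$
v'_t=\sqrt{\frac{\sigma_{t-1}}{\sigma_t}}\Bigl(v_t-\frac{z_tb_{t-1}}{\sigma_{t-1}}\Bigr),
\qquad b_t=\sum_{r=\tau}^tz_rv_r .
$$
Expanding the square gives $v_t'^2=v_t^2-b_t^2/\sigma_t+b_{t-1}^2/\sigma_{t-1}$. Summing yields the one-dimensional case of the ridge identity of [13]:
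$$
\sum_{t=\tau}^Tv_t'^2=\min_{\theta\in\mathbb R}\Bigl\{\sum_{t=\tau}^T(v_t-\theta z_t)^2+\frac{\theta^2}a\Bigr\}.\tag{1}
$$
In particular, the filter is a contraction on the rounds $\tau,\dots,T$. Its *energy* is $E=\sum_{t=\tau}^Tz_t^2$. The energy depends on future inputs and is used only in the analysis.

**Lemma 1.** *For every subset $\mathcal B$ of the filters of a cascade and every $\lambda>0$,*
$$
\sum_{\mathcal B}\ln(1+aE)\le\Gamma(\lambda)+\lambda^2\sum_{\mathcal B}a .
$$

**Proof.** At any moment of round $t$, let $\mathbf Z$ consist of rows $t,\dots,T$ of the image of $\mathbf X$ under the current cascade. Let $\mathbf w$ be the sum of $a\mathbf e_j$ over the filters $(j,a)\in\mathcal B$ opened so far. We claim that
$$
\|\mathbf Z\mathbf u\|^2\le(\mathbf X\mathbf u)^\top\mathbf A_{\mathbf w}^{-1}\mathbf X\mathbf u\qquad\text{for all }\mathbf u\in\mathbb R^d.
$$
Initially there is equality. Increasing $t$, or opening a filter outside $\mathcal B$, can only decrease the left-hand side. Opening $(j,a)\in\mathcal B$ replaces each side $Q(\mathbf u)$ with $\min_\theta\{Q(\mathbf u-\theta\mathbf e_j)+\theta^2/a\}$. This follows from (1) on the left and from the Sherman–Morrison formula on the right. The claim is thus preserved.

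Taking $\mathbf u=\mathbf e_j$ just before $(j,a)\in\mathcal B$ is opened gives
$$
1+aE\le1+a\mathbf X_j^\top\mathbf A_{\mathbf w}^{-1}\mathbf X_j=\det\mathbf A_{\mathbf w+a\mathbf e_j}/\det\mathbf A_{\mathbf w}.
$$
The logarithms telescope, and the definition of $\Gamma$ concludes. ∎

**Predicting through a cascade.** The final cascade is a lower triangular contraction $\mathbf C\in\mathbb R^{T\times T}$. Its diagonal entries $c_t\in(0,1]$ satisfy $\prod_tc_t^{-2}=\prod_{\text{filters}}(1+aE)$. We can write $(\mathbf C\mathbf y)_t=c_t(y_t-m_t)$, where $c_t$ and $m_t$ are known before $y_t$ is revealed. The filtered observation therefore lies in the known interval $[c_t(-1-m_t),c_t(1-m_t)]$.

We run the variant of $\mathrm{EG}^\pm$ [14] given in Lemma 5(a), tuned with some $V>0$, on $(\mathbf C\mathbf X,\mathbf C\mathbf y)$. When it predicts $\hat v_t$, we output
$$
\hat y_t=m_t+\hat v_t/c_t\in[-1,1].\tag{2}
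$$

**Lemma 2.** *If every column of $\mathbf C\mathbf X$ has squared norm at most $V$, then the regret of (2) is at most $4\sqrt{2VL}+4\sum_{\rm filters}\ln(1+aE)$.*

**Proof.** We have
$$
(y_t-\hat y_t)^2=\bigl((\mathbf C\mathbf y)_t-\hat v_t\bigr)^2+(1-c_t^2)(y_t-\hat y_t)^2 ,
$$
and the last term is at most $4\ln c_t^{-2}$. Sum over $t$, apply Lemma 5(a), and use $\|\mathbf C(\mathbf y-\mathbf X\mathbf u)\|\le\|\mathbf y-\mathbf X\mathbf u\|$. ∎

The algorithm of Figure 1 decides when to open filters. A column climbs one level whenever it exhausts a budget of $4\lambda^2$.

> **Parameters:** $\lambda>0$, a number of levels $n\ge1$, and an array $\omega\in[0,1]^{d\times n}$.
>
> **Initialization:** empty cascade; level $i_j=0$ and counter $N_j=0$ for each column $j$.
>
> **At each round $t\ge1$:**
> 1. Pass $\mathbf x_t$ through the cascade and call the result $\mathbf z$.
> 2. While some $j$ has $i_j=0$, or has $i_j<n$ and $N_j+z_j^2>4\lambda^2$, take the smallest such $j$. Increase $i_j$ by one and set $N_j=0$. If $\omega_{j,i_j}>0$, open the filter $\bigl(j,\omega_{j,i_j}/(4\lambda^2)\bigr)$ and update $\mathbf z$.
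> 3. Add $z_j^2$ to $N_j$ for every $j$.
> 4. Predict by (2) with $V=4n\lambda^2$, then receive and filter $y_t$.

*Figure 1: The Ladder algorithm.*

The arrival of column $j$ at level $i$ is called the *event* $(j,i)$. Suppose it occurs at round $\tau$, and consider the output of the cascade just before the event. We call the event *heavy* if column $j$ of this output has squared norm larger than $4\lambda^2$ on the rounds $\tau,\dots,T$. Heaviness depends only on $\mathbf X$ and on the entries of $\omega$ read earlier.

**Lemma 3.** *The Ladder algorithm has the following properties.*

*(a) If the event $(j,i+1)$ occurs with $i\ge1$, then $(j,i)$ was heavy.*

*(b) We have $\sum_{\rm heavy}\omega_{j,i}\le3\Gamma(\lambda)$.*

*(c) If $\omega_{j,n}=1$ for every heavy event $(j,n)$, then*
$$
\mathrm{Reg}\le4\Gamma(\lambda)+\sum_{\rm events}\omega_{j,i}+12\lambda\sqrt{nL}.
$$

**Proof.** Let $(j,i)$ occur at round $\tau$. Suppose that it is not heavy, or that $\omega_{j,i}=1$. Right after the event, column $j$ then has squared norm at most $4\lambda^2$ on the rounds $\tau,\dots,T$. In the second case this follows by taking $\theta=1$ in (1). Later filters are opened at rounds $\ge\tau$, so they preserve this bound. Hence the column never climbs again, which proves (a).

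For a heavy event, $\ln(1+aE)\ge\ln(1+\omega_{j,i})\ge\omega_{j,i}\ln2$. Lemma 1, applied to the filters of the heavy events, gives $(\ln2-1/4)\sum_{\rm heavy}\omega_{j,i}\le\Gamma(\lambda)$. This proves (b).

For (c), group the rounds according to the level of column $j$ at the end of step 2. Each level $i<n$ contributes at most $4\lambda^2$ to $\|\mathbf C\mathbf X_j\|^2$, by the stopping rule of step 2. So does level $n$, by the first paragraph. Lemma 2 thus applies with $V=4n\lambda^2$. We conclude by Lemma 1, applied to all filters. ∎

From now on, set
$$
\beta=(2d)^{1/n},\qquad p_i=\beta^{\,i-n}\quad(0\le i\le n),
$$
so that $p_0=1/(2d)$ and $p_n=1$. Lemma 3(a) gives the key inequality
$$
\sum_{\rm events}p_{i-1}\le\frac12+\sum_{\rm heavy}p_i.\tag{3}
$$

We would like to open filters only at heavy events, but the forecaster cannot recognize them. We therefore aggregate over the choice of $\omega$. By (3), this costs about $\ln\beta=L/n$ per filter, whereas naming a column would cost $L$.

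**Proposition 2.** *Let $n\le\log_2(2d)$. Let $\pi$ be the law on $\{0,1\}^{d\times n}$ under which the $\omega_{j,i}$ are independent Bernoulli variables with parameters $p_{i-1}$. The exponentially weighted average of the Ladder algorithms with prior $\pi$ (Lemma 4) satisfies*
$$
\mathrm{Reg}\le104\,\frac Ln\,\Gamma(\lambda)+12\lambda\sqrt{nL}+8 .
$$

**Proof.** Fix $\mathbf X$. Define a law $\nu$ by running the algorithm and drawing each entry of $\omega$ when it is read. At a heavy event, $\omega_{j,i}$ is Bernoulli with parameter $p_i$. At any other event it is $0$. The entries that are never read are drawn from $\pi$.

Since $p_n=1$, Lemma 3(b,c) bounds the regret by $7\Gamma(\lambda)+12\lambda\sqrt{nL}$ for every $\omega$ in the support of $\nu$.

Next, $p_{i-1}\le1/\beta\le1/2$, so $-\ln(1-p_{i-1})\le2p_{i-1}$. Therefore, on the support of $\nu$,
$$
\ln\frac{\nu(\omega)}{\pi(\omega)}\le\ln\beta\sum_{\rm heavy}\omega_{j,i}+2\sum_{\rm events}p_{i-1}.
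$$
The heaviness of an event is determined before its entry is drawn. Hence
$$
\mathbb E_\nu\sum_{\rm heavy}p_i=\mathbb E_\nu\sum_{\rm heavy}\omega_{j,i}\le3\Gamma(\lambda).
$$
With (3), this gives $\mathrm{KL}(\nu,\pi)\le(3\ln\beta+6)\Gamma(\lambda)+1$. By Lemma 4, the regret is at most
$$
(55+24\ln\beta)\Gamma(\lambda)+12\lambda\sqrt{nL}+8 .
$$
It remains to use $\ln\beta=L/n\ge\ln2$. ∎

**Proof (of Theorem 1).** We first adapt to $\lambda$. For each integer $h\ge0$, instance $h$ predicts $0$ during the first $2^h$ rounds. It then runs the forecaster of Proposition 2 with parameter $2^h$ on the remaining rounds. We aggregate the instances by Lemma 4, with prior $2^{-h-1}$.

Given $\lambda\ge1$, consider the instance with $\lambda\le2^h<2\lambda$. Its delay and its prior weight cost at most $2^h+8(h+1)\ln2\le C\lambda$. By the monotonicity properties of $\Gamma$, simultaneously for all $\lambda\ge1$,
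$$
\mathrm{Reg}\le C\Bigl(\frac Ln\,\Gamma(\lambda)+\lambda\sqrt{nL}\Bigr).
$$
Take $\lambda=12k$ with $k=\lfloor4\mathcal R(\mathbf X)\rfloor+1$. Proposition 1(a) gives $\mathrm{Reg}\le Ck\,(L/n+\sqrt{nL})$. The choice $n=\lceil L^{1/3}\rceil$ concludes the proof. ∎

### 2.2. Lower bound

**Theorem 2 (Lower bound).** *Let $m,n\ge1$ be integers with $m2^n\le d$, and let $T=nm^3$. For every forecaster, possibly randomized, there are $\mathbf X\in\{-1,0,1\}^{T\times d}$ and $\mathbf y\in\{-1,1\}^T$ such that*
$$
\mathrm{Reg}(\mathbf X,\mathbf y)\ge0.4\,n^{2/3}T^{1/3}\qquad\text{and}\qquad\mathcal R(\mathbf X)\le270\,T^{1/3}.
$$
*Consequently, every $\rho$-competitive forecaster has $\rho\ge(\ln d)^{2/3}/C$.*

The first claim is proved in Appendix A.2. The second follows by taking $m=\lfloor\sqrt d\rfloor$ and $n=\lfloor\log_2\sqrt d\rfloor$. For this choice $T^{1/3}\ge\lfloor\sqrt d\rfloor$. Replacing the additive term $L$ in our definition by any fixed power of $L$ would therefore not change the optimal order.

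## 3. Adaptation to the design in polynomial time

### 3.1. An efficient forecaster

The forecaster of Theorem 1 averages over $2^{nd}$ arrays. We now use the single array $\omega_{j,i}=p_i$. Geometrically increasing weights of this kind are familiar from online set cover [15].

**Theorem 3.** *There is a deterministic forecaster that uses $O(d^2\ln d\,\ln(2t))$ operations at round $t$ and satisfies, for all $T$, $\mathbf X$ and $\mathbf y$,*
$$
\mathrm{Reg}(\mathbf X,\mathbf y)\le C\,\frac{\ln d}{\ln\ln d}\,\mathcal R(\mathbf X)+C\ln d .
$$

**Proof.** Run the Ladder algorithm with $\omega_{j,i}=p_i=\beta p_{i-1}$. By (3) and Lemma 3(b),
$$
\sum_{\rm events}\omega_{j,i}\le\beta\bigl(1/2+3\Gamma(\lambda)\bigr).
$$
Insert this into Lemma 3(c), and adapt to $\lambda$ as in the proof of Theorem 1. For all $\lambda\ge1$ we get
$$
\mathrm{Reg}\le C\Bigl(\beta\bigl(\Gamma(\lambda)+1\bigr)+\lambda\sqrt{nL}\Bigr).\tag{4}
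$$

Choose $s=\max\{2,\lfloor\frac14\log_2L\rfloor\}$ and $n=\lceil\log_2(2d)/s\rceil$. Then $\beta\le2^s$, $4^s\le16\sqrt L$ and $n\le CL/s$. Let $k$ be the smallest multiple of $s$ larger than $4\mathcal R(\mathbf X)$. By Proposition 1(b) and (4) with $\lambda=17k/\sqrt s$,
$$
\mathrm{Reg}\le Ck\,(4^s+L/s)\le C\bigl(4\mathcal R(\mathbf X)+s\bigr)L/s ,
$$
which is the stated bound.

Each instance has at most $nd$ events and filters, and each of them costs $O(d)$ operations per round. At round $t$, only $O(\ln(2t))$ instances have started. The others have always predicted $0$ and are handled as one expert. ∎

**Remark 1 (Correlated features).** Suppose that all columns lie within distance $\lambda\in[1,\sqrt T]$ of some $K$-dimensional subspace. Since $\Gamma(\sqrt T)=0$, inequality (5) of Appendix A.1 gives $\Gamma(\sqrt2\lambda)\le K\ln T$. With $n=\lceil\log_2(2d)\rceil$, the bound (4) becomes $C(K\ln T+\lambda\ln d)$. It holds for all such subspaces at once.

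**Remark 2 (Known designs).** If $\mathbf X$ is known, one can open filters $(j,1/(4\lambda^2))$ at round 1 for as long as some filtered column $j$ has squared norm above $4\lambda^2$. By Lemmas 1 and 2, there are at most $3\Gamma(\lambda)$ such filters and the regret is at most $7\Gamma(\lambda)+12\lambda\sqrt L$. This gives a ratio $O(\sqrt{\ln d})$ in polynomial time. The barrier below therefore needs both an unknown design and limited computation.

### 3.2. A matching conditional lower bound

Let $q$ be an integer. One receives $\lfloor q^{3/2}\rfloor$ vectors of $\mathbb R^{q^2}$. In the *null* model they are independent and standard Gaussian. In the *planted* model, a set $S$ of $q$ coordinates is first drawn uniformly. The vectors are then independent with law
$$
\mathcal N\bigl(0,\;I-(1-q^{-1/4})\,\mathbf v\mathbf v^\top\bigr),\qquad\mathbf v=\mathbf 1_S/\sqrt q .
$$

**Hypothesis 1.** *There is $\delta_0>0$ such that no randomized algorithm running in time $\exp(q^{\delta_0})$ distinguishes the two models with error probabilities tending to $0$ as $q\to\infty$.*

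Buhai, Ding and Tiegel [9] assume a running-time bound of this form for every spike strength and for up to nearly $q^2$ samples; see also [10]. Their spike has random signs and one known coordinate, whereas ours has equal signs. Our reduction uses the equal signs, and we do not know how to deduce Hypothesis 1 from their assumption.

The usual low-degree evidence does carry over. With $N_0=\lfloor q^{3/2}\rfloor$ samples, the degree-$D$ part of the likelihood ratio has squared norm [16]
$$
\sum_{0\le i\le D/2}\binom{N_0/2+i-1}{i}(1-q^{-1/4})^{2i}\,\mathbb E(\mathbf v\cdot\mathbf v')^{2i},
$$
where $\mathbf v'$ is an independent copy of $\mathbf v$. The overlap $H=q\,\mathbf v\cdot\mathbf v'$ is hypergeometric with mean $1$. Comparison with the binomial law gives $\mathbb Ee^H\le e^{e-1}\le6$, so $\mathbb EH^{2i}\le6(2i)!$. For $D\le N_0$, the $i$-th term is thus at most $6(D/\sqrt q)^i$. The norm tends to $1$ whenever $D=o(\sqrt q)$.

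**Theorem 4.** *Under Hypothesis 1, no forecasting algorithm, even randomized, runs in time polynomial in $d$ and $t$ and is $\rho(d)$-competitive with $\rho(d)=o(\ln d/\ln\ln d)$.*

The proof is in Appendix A.3. It presents many sparse regression problems in succession, and reveals the solution of each one only afterwards, by setting the useless columns to zero. An efficient forecaster pays for every problem, while a forecaster who knows the design pays only once.

## 4. Extension to larger balls

Lemmas 1–3, Proposition 2 and inequality (4) use no bound on the inputs. In the original units, suppose that $\|\mathbf x_t\|_\infty\le X$ with $\gamma=UX/Y>1$. The rescaled design then has entries in $[-\gamma,\gamma]$, and
$$
\Gamma_{\mathbf X}(\gamma\lambda)=\Gamma_{\mathbf X/\gamma}(\lambda),\qquad\mathcal R(\mathbf X/\gamma)\le\mathcal R(\mathbf X).
$$
Applying Proposition 1 to $\mathbf X/\gamma$ shows that the same forecasters satisfy Theorems 1 and 3 with bounds multiplied by $\gamma$. They need not know $X$. Both ratios thus keep their order in $d$ for every fixed $\gamma$. We have not determined the best dependence on $\gamma$.

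## Appendix A. Proofs

### A.1. Proof of Proposition 1

Write $\mathcal R=\mathcal R(\mathbf X)$.

**Step 1: part (a).** Fix indices $j_1,\dots,j_k$, with repetitions allowed, and let $\mathbf M$ be the matrix formed by these columns. We apply Lemma 6 to $\mathbf u=\sum_i\theta_i\mathbf e_{j_i}$, where $\theta$ is uniform on $[-1/k,1/k]^k$.

The density of $\theta$ is at most $(k/2)^k\exp(k/2-k^2\|\theta\|^2/2)$. A Gaussian integral gives, for every $\theta'$,
$$
\mathbb E_\theta\,e^{-\|\mathbf M(\theta-\theta')\|^2/32}\le\Bigl(\frac{\pi e}2\Bigr)^{k/2}\det\Bigl(I+\frac{\mathbf M\mathbf M^\top}{16k^2}\Bigr)^{-1/2}.
$$
Hence, since $\mathcal R\le k/4$,
$$
\ln\det\Bigl(I+\frac{\mathbf M\mathbf M^\top}{16k^2}\Bigr)\le\frac83\mathcal R+k\ln\frac{\pi e}2<k\ln9 .
$$

Now start from $\mathbf w=0$. While some $j$ has $\mathbf X_j^\top\mathbf A_{\mathbf w}^{-1}\mathbf X_j>128k^2$, add $1/(16k^2)$ to $w_j$. Each step multiplies $\det\mathbf A_{\mathbf w}$ by more than $9$. By the last display, the process stops in fewer than $k$ steps, and then $\ln\det\mathbf A_{\mathbf w}\le3k$. By concavity, every $\mathbf w'\in\mathbb R_+^d$ satisfies
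$$
\ln\det\mathbf A_{\mathbf w'}\le\ln\det\mathbf A_{\mathbf w+\mathbf w'}\le3k+128k^2\|\mathbf w'\|_1 .
$$
This proves (a).

**Step 2: the columns are close to a subspace.** Write $k=ms$, and set $K=m2^s$ and $\lambda=12k/\sqrt s$. Suppose that there are $K$ columns, each at distance more than $\lambda$ from the span of the previous ones. Let $\mathbf M$ be their matrix. In its QR decomposition, the diagonal entries of the triangular factor exceed $\lambda$.

Fix $\mathbf z'\in\{0,1\}^K$. We sum below over $z_1,z_2,\dots$ in turn. At each step the variable appears in only one remaining row of the triangular factor. The two possible values of that row differ by more than $\lambda$, so one of them exceeds $\lambda/2$ in absolute value. Therefore
$$
\sum_{\mathbf z\in\{0,1\}^K}e^{-\|\mathbf M(\mathbf z-\mathbf z')\|^2/(32m^2)}\le\bigl(1+e^{-\lambda^2/(128m^2)}\bigr)^K\le\exp(Ke^{-s}).
$$
Let $\mathbf u$ put weight $1/m$ on a uniformly random set of $m$ of these columns. There are $\binom Km\ge2^{ms}$ such sets. Since $s\ge2$, Lemma 6 gives
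$$
\mathcal R\ge\tfrac34\,m\bigl(s\ln2-(2/e)^s\bigr)\ge0.3\,k ,
$$
a contradiction. Greedy selection therefore stops before $K$ columns. All columns then lie within distance $\lambda$ of a subspace of dimension at most $K$.

**Step 3: part (b).** Whenever all columns lie within distance $\lambda$ of a subspace of dimension at most $K$, we have, for all real $s\ge1$,
$$
\Gamma(\sqrt2\,\lambda)\le\Gamma(\sqrt s\,\lambda)+K\ln s.\tag{5}
$$
Indeed, by Fischer's inequality, $\det\mathbf A_{\mathbf w}$ is at most the product of the determinants of its compressions to the subspace and to the orthogonal complement. The first is at most $s^K\det\mathbf A_{\mathbf w/s}$. The second is at most $\exp(\lambda^2\|\mathbf w\|_1)$. Finally, $\ln\det\mathbf A_{\mathbf w/s}\le\Gamma(\sqrt s\lambda)+\lambda^2\|\mathbf w\|_1$.

With the values of Step 2, inequality (5) and part (a) give $\Gamma(17k/\sqrt s)\le3k+m2^s\ln s\le2^{s+1}k$. ∎

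### A.2. Proof of Theorem 2

The construction is a noisy version of Littlestone's binary search [17]. The rate $T^{1/3}$ in Step 2 is familiar, up to logarithms, from online isotonic regression [18].

Call $\sum_t\bigl(y_t^2-(y_t-\hat y_t)^2\bigr)$ the *gain* of a sequence of predictions. We use the sharp Khintchine inequality [19]: a sum of $M$ independent uniform signs has mean absolute value at least $\sqrt{M/2}$.

**Step 1: the online regret.** Split the rounds into $m$ phases, each made of $n$ blocks of $m^2$ rounds. The observations are independent uniform signs. Let $\xi_{l,i}\in\{-1,1\}$ be the sign of their sum over block $i$ of phase $l$, with ties sent to $1$.

Index $m2^n$ columns by pairs $(l,\boldsymbol\epsilon)$ with $\boldsymbol\epsilon\in\{-1,1\}^n$, and set any other column to zero. Column $(l,\boldsymbol\epsilon)$ vanishes outside phase $l$. On block $i$ of that phase, it equals $\epsilon_i$ if $\epsilon_r=\xi_{l,r}$ for all $r<i$, and $0$ otherwise.

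Each $y_t$ is independent of $\hat y_t$, so the expected gain of the forecaster is at most $0$. Now put weight $1/m$ on each column $(l,(\xi_{l,1},\dots,\xi_{l,n}))$. This comparator predicts $\xi_{l,i}/m$ on block $i$ of phase $l$. Its expected gain per block is at least $\sqrt2-1$. Some realization therefore has regret at least $0.4\,mn=0.4\,n^{2/3}T^{1/3}$.

**Step 2: the regret with known design.** Fix any realization of the design. Changing the signs of rows does not change $\mathcal R$, so multiply each block by its $\xi_{l,i}$. Every column then takes the successive values $0,1,-1,0$, some of which may be absent. Hence every $f\in\mathbf XB_1$ satisfies $\sum_t|f_t-f_{t-1}|\le4$, where $f_0=0$.

Let $k=\lceil T^{1/3}\rceil$, and split the rounds into $k$ consecutive intervals of length at most $k^2$. Let $t_l$ be the round preceding interval $l$, and let $\Delta_l$ be the sum of $|f_t-f_{t-1}|$ over that interval. Assign to $f$ the integers
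$$
\alpha_l=\lfloor kf_{t_l}\rfloor,\qquad r_l=1+\lceil k\Delta_l\rceil\qquad(1\le l\le k).
$$
They satisfy $\sum_lr_l\le6k$, $\alpha_1=0$ and $|\alpha_{l+1}-\alpha_l|\le r_l$. There are at most $2^{6k}$ choices of $(r_l)$, and for each of them at most $\prod_l(2r_l+1)\le3^{6k}$ choices of $(\alpha_l)$.

Fix these integers. On interval $l$, the vector $f-\alpha_l/k$ is a combination of indicators of suffixes, with total absolute weight at most $r_l/k$. By Doob's inequality, the largest absolute suffix sum of at most $k^2$ random signs has mean at most $2k$. The corresponding set of vectors $f$ thus has Rademacher complexity at most $2\sum_lr_l\le12k$. Lemma 5(b) gives
$$
\mathcal R(\mathbf X)\le48k\ln6+48k\le270\,T^{1/3}.\qquad\blacksquare
$$

### A.3. Proof of Theorem 4

Suppose that such an algorithm exists. We may clip its predictions to $[-1,1]$. Fix $0<\delta<\min\{\delta_0,1/5\}$, let $q\to\infty$, and set
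$$
n=\lceil q^\delta\rceil,\quad N=\lceil q^{5/4}\rceil,\quad M=4N^2+1,\quad B=q^6,\quad c=\sqrt{(\ln q)/N},\quad d=B^n .
$$
Then $\ln d/\ln\ln d\le6n/\delta$, so $\rho(d)=o(n)$. Moreover, $L=o(N)$.

**Step 1: a random sequence.** There are $n$ independent stages, each made of $N$ blocks of $M$ rounds. In stage $i$ we draw the following objects.

- The observations are independent uniform signs. Let $\boldsymbol\xi\in\{-1,1\}^N$ be the signs of their sums over the blocks.
- The matrix $\mathbf Z\in\mathbb R^{N\times q^2}$ has $N$ rows from the planted model, with support $S$.
- The map $\iota:\{1,\dots,q^2\}\to\{1,\dots,B\}$ is a uniformly random injection, and $S_i=\iota(S)$.
- The matrix $\mathbf W^i\in\mathbb R^{N\times B}$ has column $\iota(j)$ equal to $\mathbf Z_j+c\,\boldsymbol\xi$ for every $j$. Its other entries are independent standard Gaussians.

Let $\mathbf a_{i,j}\in\mathbb R^T$ equal $W^i_{l,j}/(c\sqrt M)$ on block $l$ of stage $i$, and $0$ outside stage $i$. The columns of the design are indexed by $(j_1,\dots,j_n)\in\{1,\dots,B\}^n$ and given by
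$$
\mathbf X_{(j_1,\dots,j_n)}=\sum_{i=1}^n\mathbb I\{j_1\in S_1,\dots,j_{i-1}\in S_{i-1}\}\;\mathbf a_{i,j_i}.
$$

Let $\mathcal E$ be the event that all columns of all $\mathbf W^i$ have norm at most $2\sqrt N$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le nBe^{-N/C}$. On $\mathcal E$, the entries of $\mathbf X$ lie in $[-1,1]$ and $\|\mathbf a_{i,j}\|\le2N/\sqrt{\ln q}$. We clip the inputs to $[-1,1]$ before giving them to the forecaster, which changes nothing on $\mathcal E$.

**Step 2: on $\mathcal E$, $\mathcal R(\mathbf X)\le CN$.** Each column involves at most one vector $\mathbf a_{i,j}$ with $j\notin S_i$. Every element of $\mathbf XB_1$ can therefore be written as $\sum\theta_{i,j}\mathbf a_{i,j}$, with
$$
|\theta_{i,j}|\le1\ \text{ for }j\in S_i,\qquad\sum_i\sum_{j\notin S_i}|\theta_{i,j}|\le1 .
$$
Round the $nq$ coefficients of the first kind to multiples of $1/(nq)$. This covers $\mathbf XB_1$ by $(2nq+1)^{nq}$ translates of $2\,\mathrm{conv}\{\pm\mathbf a_{i,j}\}$. Lemma 5(b) and the sub-Gaussian maximal inequality give, for large $q$,
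$$
\mathcal R(\mathbf X)\le8nq\ln(2nq+1)+\frac{16N}{\sqrt{\ln q}}\sqrt{2\ln(2nB)}\le CN .
$$

**Step 3: the forecaster must gain.** Let $\mathbf u$ be the uniform distribution on $S_1\times\dots\times S_n$. On block $l$ of any stage, it predicts $(\xi_l+\zeta_l)/\sqrt M$, where
$$
\zeta_l=\frac1{cq}\sum_{j\in S}Z_{l,j}.
$$
The variable $\zeta_l$ is centered and independent of the observations. Its variance is $q^{-1/4}/(c^2q)\le2/\ln q$. The expected gain of $\mathbf u$ per block is thus at least $\sqrt2-1-2/\ln q$.

Let $G$ be the gain of the forecaster during a uniformly random stage. By competitiveness and Step 2,
$$
n\,\mathbb EG\ge nN\Bigl(\sqrt2-1-\frac2{\ln q}\Bigr)-C\rho(d)N-4T\,\mathbb P(\mathcal E^c).
$$
Hence $\mathbb EG\ge N/4$ for large $q$.

We also need an upper tail bound. For a uniform sign $y$ and a fixed real $\hat y$, we have $\mathbb E\exp(y\hat y-\hat y^2/2)\le1$. If the inputs of a stage were independent of its observations, iterating this inequality would give
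$$
\mathbb P(G\ge g)\le e^{-g/2}.\tag{6}
$$
In fact these inputs depend on the observations only through $\boldsymbol\xi$. A union bound over its $2^N$ values gives $\mathbb P(G\ge g)\le2^Ne^{-g/2}$, whence $\mathbb E(G-2N)_+\le2$. It follows that
$$
N/4\le N/8+2N\,\mathbb P(G\ge N/8)+2 .
$$
Therefore $\mathbb P(G\ge N/8)\ge1/20$ for large $q$.

**Step 4: the test.** Given the sample, perform $\lceil\ln q\rceil$ trials, each with $N$ fresh sample vectors. In a trial, draw $i$ uniformly from $\{1,\dots,n\}$ and simulate stages $1,\dots,i-1$ with self-generated planted data. Then build stage $i$, using the fresh vectors as the rows of $\mathbf Z$. This is possible because the inputs of stage $i$ do not involve $S_i$. Run the forecaster, and declare success if its gain in stage $i$ is at least $N/8$. Answer "planted" if some trial succeeds.

In the planted model, the trials are independent given $S$. Thanks to the random injection, their law does not depend on $S$. Each succeeds with probability at least $1/20$ by Step 3, so the error probability tends to $0$.

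In the null model, $\mathbf W^i$ is a standard Gaussian matrix with $c\,\boldsymbol\xi$ added to a uniformly random set $J$ of $q^2$ columns. We use the second-moment computation of sparse detection [20]. Given the observations, the χ²-divergence of $\mathbf W^i$ from a standard Gaussian matrix is
$$
\mathbb E\,e^{c^2N|J\cap J'|}-1=\mathbb E\,q^{|J\cap J'|}-1\le(1+q^3/B)^{q^2}-1\le e^{1/q}-1 .
$$
Here $J'$ is an independent copy of $J$, and we compared the hypergeometric law with the binomial law. Up to a total variation error of $q^{-1/2}$, the inputs of stage $i$ are thus independent of its observations. By (6), the test errs with probability at most $\lceil\ln q\rceil(q^{-1/2}+e^{-N/16})$, which tends to $0$.

The running time is polynomial in $d$ and $T$, hence $\exp(O(q^\delta\ln q))$. This contradicts Hypothesis 1. ∎

## Appendix B. Lemmas

**Lemma 4 (Exponential weights [21, Chapter 3]).** *Consider countably many experts $\omega$ with predictions in $[-1,1]$, cumulative losses $\Lambda_t(\omega)$ and prior $\pi$. At round $t$, average them with weights proportional to $\pi(\omega)e^{-\Lambda_{t-1}(\omega)/8}$. For every law $\nu$, the resulting cumulative loss is at most $\mathbb E_\nu\Lambda_T+8\,\mathrm{KL}(\nu,\pi)$.*

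**Proof.** The square loss is $1/8$-exp-concave on $[-1,1]$. By telescoping, the cumulative loss is at most $-8\ln\mathbb E_\pi e^{-\Lambda_T/8}$. The Gibbs variational inequality concludes. ∎

The next lemma combines the loss Lipschitzification of [1] with the relaxation method of [22]. Part (b) is a square-loss counterpart of an upper bound in [8]. The Rademacher complexity of a bounded set $\mathcal F\subset\mathbb R^T$ is $\mathbb E\sup_{f\in\mathcal F}\sum_t\varepsilon_tf_t$, where the $\varepsilon_t$ are independent uniform signs.

**Lemma 5.** *(a) Suppose that each $y_t$ lies in an interval $I_t$ of length at most $2$, announced before the prediction. For every $V>0$, there is a forecaster that predicts in $I_t$ with $O(d)$ operations per round, and whose regret on $B_1$ is at most $4\sqrt{2VL}$ whenever all columns have squared norm at most $V$.*

*(b) If $\mathbf XB_1$ is covered by $K$ bounded sets of Rademacher complexity at most $r$, then $\mathcal R(\mathbf X)\le8\ln K+4r$.*

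**Proof.** Let $\hat y_t$ be the projection onto $I_t$ of a number $z_t$, and put $g_t=(y_t-\hat y_t)/2\in[-1,1]$. Since $g_t(z_t-\hat y_t)\le0$, every real $f_t$ satisfies
$$
(y_t-\hat y_t)^2-(y_t-f_t)^2\le4g_t(f_t-\hat y_t)\le4g_t(f_t-z_t).
$$
Suppose that $\Phi_t$ is a function of $g_1,\dots,g_t$ that is known at round $t$ and convex in $g_t$. Suppose also that its values $\Phi_t^\pm$ at $g_t=\pm1$ satisfy $(\Phi_t^++\Phi_t^-)/2\le\Phi_{t-1}$. Choose $z_t=(\Phi_t^+-\Phi_t^-)/2$. Convexity gives $\Phi_t\le\Phi_{t-1}+g_tz_t$. The regret against any $f$ is therefore at most $4\bigl(\sum_tg_tf_t-\Phi_T+\Phi_0\bigr)$.

For (a), take $\eta=\sqrt{2L/V}$ and
$$
\Phi_t=\frac1\eta\ln\sum_{j,\pm}\exp\Bigl(\pm\eta\sum_{i\le t}g_ix_{i,j}-\frac{\eta^2}2\sum_{i\le t}x_{i,j}^2\Bigr).
$$
The required inequality follows from the concavity of the logarithm and from $\cosh x\le e^{x^2/2}$. Moreover, $\Phi_0=L/\eta$ and $\Phi_T\ge\|\sum_tg_t\mathbf x_t\|_\infty-\eta V/2$. This gives the stated bound.

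For (b), take $I_t=[-1,1]$. For each set $\mathcal F$ of the cover, use
$$
\Phi_t=\mathbb E\sup_{f\in\mathcal F}\Bigl(\sum_{i\le t}g_if_i+\sum_{i>t}\varepsilon_if_i\Bigr).
$$
The regret against $\mathcal F$ is then at most $4r$. Aggregate these $K$ forecasters by Lemma 4. ∎

The last lemma rests on a classical lower bound on mutual information; see [23].

**Lemma 6.** *If $\mathbf X\in[-1,1]^{T\times d}$ and $\mathbf u,\mathbf u'$ are i.i.d. random elements of $B_1$, then*
$$
\mathcal R(\mathbf X)\ge-\tfrac34\ln\mathbb E\,e^{-\|\mathbf X(\mathbf u-\mathbf u')\|^2/32}.
$$

**Proof.** Put $f=\mathbf X\mathbf u/2\in[-1/2,1/2]^T$. Given $\mathbf u$, let the $y_t$ be independent signs with means $f_t$, and call their joint law $P_{\mathbf u}$. Set $\bar f_t=\mathbb E[f_t\mid y_1,\dots,y_{t-1}]$. Comparing with $\mathbf u/2\in B_1$, every forecaster has expected regret at least
$$
\sum_t\mathbb E(\hat y_t-f_t)^2\ge\sum_t\mathbb E(\bar f_t-f_t)^2 .
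$$
The Kullback–Leibler divergence between signs of means $f_t$ and $\bar f_t$ is at most $(f_t-\bar f_t)^2/(1-\bar f_t^2)\le\frac43(f_t-\bar f_t)^2$. By the chain rule, $\mathcal R(\mathbf X)\ge\frac34\mathcal I$, where $\mathcal I$ is the mutual information between $\mathbf u$ and $\mathbf y$.

Let $\bar P=\mathbb E_{\mathbf u}P_{\mathbf u}$ and $\varphi=\mathbb E_{\mathbf u}\sqrt{P_{\mathbf u}}$. Applying Jensen's inequality to each term gives
$$
-\mathcal I=2\,\mathbb E\ln\frac{\bar P(\mathbf y)}{\sqrt{P_{\mathbf u}(\mathbf y)}\,\varphi(\mathbf y)}+\mathbb E\ln\frac{\varphi(\mathbf y)^2}{\bar P(\mathbf y)}
\le\ln\sum_{\mathbf y}\varphi(\mathbf y)^2=\ln\mathbb E\sum_{\mathbf y}\sqrt{P_{\mathbf u}(\mathbf y)P_{\mathbf u'}(\mathbf y)} .
$$
The last sum is a product of Hellinger affinities. For signs of means $a$ and $b$, the affinity is at most $\sqrt{1-(a-b)^2/4}\le e^{-(a-b)^2/8}$. The claim follows. ∎
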